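# Ratings from Clicks: How Much Explicit Feedback Does a 1-by-1 Convolutional Recommender Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conv4Rec architecture uses one softmax to predict whether a user will interact with an item and which rating they will give. We show that the first prediction essentially determines the second. Under a non-degeneracy condition, a network of any fixed depth and width that fits the interaction probabilities must also fit the rating probabilities, up to their order, on most entries. This holds although the user embeddings, item weights and shared layers are all unknown. If the bottleneck has the correct size and the only bias is in the last 1-by-1 convolution, with distinct coordinates, the order is the same across the dataset. In that case, with $m$ users and $n$ items, $M$ unrated clicks and a *constant* number of ratings recover the rating distribution on 99% of the entries at rate $\widetilde O(\sqrt{(m+n)/M})$. Up to a logarithm, this rate cannot be improved even if every click is rated. Both features of the architecture are needed: without weight sharing the number of ratings must grow linearly in $n$, and without the joint softmax it must grow quadratically in the inverse accuracy.

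## I. Introduction

Recommender systems collect two kinds of data. Implicit feedback, which we call *clicks*, records which items were consumed. Explicit feedback records *ratings* on a scale with $k\ge2$ values, and is usually much scarcer.

Ledent, Kasalický, Alves and Lauw [1] model both with Conv4Rec. Its decoder sends a user embedding through item-specific weights and then through 1-by-1 convolutions shared by all items. It ends in a softmax over $k+1$ classes: the ratings and "no interaction". One purpose of this design is to predict consumption and enjoyment separately.

We ask how separate these predictions are. **If a decoder gets the clicks right, how much freedom does it have left over the ratings, and how many ratings remove that freedom?**

A small example suggests the answer. With two rating values, a scalar user embedding $x$ and linear scores, the log-odds of a click is $\log(e^{w_1x+b_1}+e^{w_2x+b_2})$. Its second derivative in $x$ is $(w_1-w_2)^2$ times the product of the two rating probabilities. So the curvature of the click model carries information about the ratings. However, $x$ is never observed, and a fitted network is free to bend the embedding space. We prove that this freedom does not erase the information.

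Our contributions are the following.

1. A network with $D$ parameters that reproduces the click probabilities also reproduces the unordered rating probabilities on all but $(2k-1)D$ non-degenerate entries (Theorem 1).
2. This is stable. On most entries, the rating error is at most a constant times the click error at the same entry. In the convolutional case, one permutation of the outputs serves for all of them (Theorem 2).
3. Clicks therefore give the rating distribution at the near-optimal rate, and ratings are needed only to name the outputs (Theorem 3).
4. Lower bounds isolate the value of each design choice (Theorem 4).

For $m\asymp n$ and enough clicks, the results can be summarized as follows.

| Model | Ratings needed for accuracy $\zeta$ on most entries |
|---|---|
| Joint softmax, shared convolutions | $O(1)$ |
| Joint softmax, item-specific last layer | $\Theta(n)$ |
| Separate unit for clicks, shared convolutions | $\Omega(\zeta^{-2})$ |

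## II. Related Works

**Joint modelling of the two feedbacks.** The total variation bound of [1] is $\widetilde O((D/N)^{1/4})$, where all $N$ interactions are rated and $D$ is at least of order $m+n$. The closest work to ours is by Ledent, Soo and Hieu [2]. They assume that a rank-$d$ sampling distribution shares its subspaces with a rank-$r$ rating matrix, and obtain excess risk $\widetilde O(\sqrt{(m+n)r/M}+\sqrt{dr/N})$ from $M$ clicks and $N$ ratings. Jedra et al. [3] and Chen et al. [4] also exploit latent factors shared by the two feedbacks. In these works, clicks supply features, and the map from features to ratings is then estimated from ratings. In our setting clicks supply that map too, and the polynomial dependence on $N$ becomes exponential. The models are not nested, and [2] has an efficient algorithm and explicit constants, which we do not.

**Mixtures and choice models.** Castelli and Cover [5] discovered that labels have exponential value once a mixture has been identified from unlabelled data. Our last estimation step uses their idea. Grathwohl et al. [6] read the log-sum-exp of a classifier's scores as a marginal log-density. Bing et al. [7] identify and estimate softmax mixtures, and Fosgerau and Ranjan [8] identify choice systems from partially observed choices. Both results require observed covariates. To our knowledge, no comparable guarantee was available with latent features on both sides of a matrix and an unknown deep network between them.

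**Tools.** We rely on Ax's theorem on exponentials [9] and on o-minimality [10], [11]. Counting deficiencies of transcendence degree is familiar from Zilber [12]. Alon and Solymosi [13] combine vanishing subsums with Ramsey's theorem for a different matrix problem. Our passage from small blocks to the full matrix uses the counting argument of Kővári, Sós and Turán [14].

## III. Methodology

**Basic notation.** For $u,v\in\mathbb R^k$, let $\|u\|$ be the maximum norm and $\operatorname{sm}(u)$ the softmax. Put
$$\Lambda(u)=\log\sum_{\kappa=1}^k e^{u_\kappa},\qquad d(u,v)=\min_\Pi\|\Pi u-v\|,$$
where $\Pi$ ranges over permutations of the coordinates.

**Forward pass.** The decoder of [1] outputs scores $g_{ij0},\dots,g_{ijk}$ for user $i$ and item $j$, with class $0$ meaning no interaction. Fix a known sparsity level $\rho\in(0,1]$, which may depend on $m$ and $n$, and write $a_{ij\kappa}=g_{ij\kappa}-g_{ij0}-\log\rho$. The probability of a click with rating $\kappa$ is
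$$G_{ij\kappa}=\frac{\rho\,e^{a_{ij\kappa}}}{1+\rho\,e^{\Lambda(a_{ij})}}.$$
Thus the click probability $P_{ij}=\sum_{\kappa\ge1}G_{ij\kappa}$ has log-odds $\Lambda(a_{ij})+\log\rho$. Our target is the conditional rating distribution $\widetilde G_{ij}=\operatorname{sm}(a_{ij})$.

**Ground truth.** We assume $a_{ij}=\mathsf a(x_i,w_j)$. The user embeddings $x_i\sim\mu$ and item weights $w_j\sim\nu$ are independent, with bounded densities on compact boxes $\mathcal X$ and $\mathcal W$. The map $\mathsf a$ is continuous and semialgebraic, meaning that its graph is described by finitely many polynomial inequalities. Every ReLU decoder qualifies.

Such a map is analytic on an open semialgebraic set of full measure, which we fix. A pair $(x,w)$ in that set is **live** if
$$\partial_x\partial_w(\mathsf a_\kappa-\mathsf a_{\kappa'})(x,w)\ne0\qquad\text{for all }\kappa\ne\kappa',$$
where the left side is the matrix of mixed derivatives. In words, the log-odds between two ratings is more than a user effect plus an item effect. An entry $(i,j)$ is live if $(x_i,w_j)$ is.

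**Architecture.** The fitted network may differ from the true one. It is a Lipschitz semialgebraic map $\mathsf a'(x',w',\theta)$, whose user, item and shared parameters range over fixed compact semialgebraic sets. Let $\mathcal A_{m,n}$ be the set of arrays $a'_{ij}=\mathsf a'(x'_i,w'_j,\theta)$, and let $D_{m,n}=O(m+n)$ be the total number of parameters. As in the analysis of [1], the embeddings count as free parameters. Statements about all of $\mathcal A_{m,n}$ therefore cover any encoder with outputs in the given set.

We speak of the **convolutional case** when
$$\mathsf a(x,W)=h(Wx)+b,\qquad \mathsf a'(x',W',\theta)=h'_\theta(W'x')+b',$$
where $b'$ is part of $\theta$, and the following conditions hold.

- The networks $h$ and $h'_\theta$ have no biases, and use ReLU, leaky ReLU or identity activations. Their depths and widths are arbitrary and need not agree.
- Both $x$ and $x'$ lie in $\mathbb R^r$.
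- The coordinates of $b$ are distinct, and $(x,W)$ is almost surely live.

This is the decoder of [1] with one fully connected layer, as in their experiments, with an output bias added.

Call a fitted model **aligned** if $b_\kappa<b_{\kappa'}$ implies $b'_\kappa\le b'_{\kappa'}$. Every model can be aligned by one permutation of its $k$ outputs. Let $\mathcal A^\uparrow_{m,n}$ be the set of arrays obtained by aligning models in this way.

**Data.** We observe independent clicks $Y_{ij}\sim\operatorname{Bernoulli}(P_{ij})$. Their expected number is of order $M:=\rho mn$, and we assume $M\ge m+n$. Independently given the ground truth, we observe $N$ i.i.d. rated interactions $(i_o,j_o,\kappa_o)$, with probabilities proportional to $G_{ij\kappa}$.

**Loss function and training.** First, let $\widehat a$ minimize over $\mathcal A_{m,n}$ the loss
$$\mathcal L(a')=\sum_{i,j}\Big[\log\big(1+\rho e^{\Lambda(a'_{ij})}\big)-Y_{ij}\Lambda(a'_{ij})\Big].$$
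Up to constants, this is the cross-entropy of [1] with the rating classes merged. It uses no ratings. Then name the outputs in one of two ways.

- *Global naming.* Choose $\Pi$ to maximize $\sum_{o\le N}(\Pi\widehat a_{i_oj_o})_{\kappa_o}$, and set $\widehat Q_{ij}=\operatorname{sm}(\Pi\widehat a_{ij})$.
- *Entrywise naming.* Let $\bar a\in\mathcal A_{m,n}$ maximize $\sum_{o\le N}\log\operatorname{sm}(\bar a_{i_oj_o})_{\kappa_o}$. Let $\widehat Q_{ij}$ be $\operatorname{sm}(\widehat a_{ij})$, rearranged into the same order as $\bar a_{ij}$.

**Remarks.**

- Where $h(z)=Az$ locally, liveness means that the rows of $A$ are distinct. For generic weights this holds almost everywhere with leaky ReLU. With ReLU, it holds at almost every pair where the last hidden layer has an active unit.
- Some such condition is necessary. If $\mathsf a_\kappa=u_\kappa(x)+v_\kappa(w)$, the matrix of click odds is a product of two positive matrices with inner dimension $k$. Any change of basis near the identity then gives another model with the same clicks.

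## IV. Recovery Guarantees

Throughout, $C,c,\gamma$ denote positive constants that depend only on $\mathsf a,\mu,\nu$ and the fitted architecture. They never depend on $m,n,\rho,N$ or $\eta$.

### A. Exact identifiability

**Theorem 1.** *Almost surely, for every $a'\in\mathcal A_{m,n}$, at most $(2k-1)D_{m,n}$ live entries satisfy both $\Lambda(a'_{ij})=\Lambda(a_{ij})$ and $d(a'_{ij},a_{ij})>0$.*

**Interpretation.** At a single entry, the click probability leaves $k-1$ degrees of freedom. The network can exploit them on only $O(m+n)$ of the $mn$ entries.

### B. Stability

**Theorem 2.** *Let $\eta\in(0,1)$ and $\min(m,n)\ge C\eta^{-\gamma}$. Each of the following holds with probability at least $1-\eta$.*

*(a) For every $a'\in\mathcal A_{m,n}$, all but $\eta mn$ live entries satisfy*
$$d(a'_{ij},a_{ij})\le C\eta^{-\gamma}\,|\Lambda(a'_{ij})-\Lambda(a_{ij})|.$$

*(b) In the convolutional case, for every $a'\in\mathcal A^\uparrow_{m,n}$, all but $\eta mn$ entries satisfy*
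$$\|a'_{ij}-a_{ij}\|\le C\eta^{-\gamma}\,|\Lambda(a'_{ij})-\Lambda(a_{ij})|.$$

**Interpretation.** The theorem involves no rating data, so it is also a warning. Suppose the clicks follow a live decoder but the actual ratings follow some unrelated law. A model that fits the clicks well will still predict the decoder's rating probabilities, up to order, on most entries.

**Remark.** Part (b) can fail with one extra bottleneck coordinate. Take $x'=(x,1)$, and let the head contain $k!$ parallel copies of the true one, each with differently permuted outputs. The constant coordinate simulates $b$, and each item can choose which copy to feed.

### C. Sample complexity

Put
$$\varepsilon=\sqrt{\frac{m+n}{M}\log\frac{eM}{m+n}}.$$

**Theorem 3.** *Assume that the true array belongs to $\mathcal A_{m,n}$, and let $\eta\in(0,1)$. Consider the event that all but $\eta mn$ live entries satisfy*
$$\|\widehat Q_{ij}-\widetilde G_{ij}\|_1\le C\eta^{-\gamma}\varepsilon .$$

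*(a) In the convolutional case, with global naming, it has probability at least $1-\eta-k!\,e^{-cN}$.*

*(b) In general, with entrywise naming, it has probability at least $1-\eta$ once $N\ge C\eta^{-\gamma}(m+n)$.*

**Interpretation.** In (a), $N=O(\log(1/\eta))$ ratings suffice, whatever the size of the dataset and however small $\varepsilon$ is. Almost all users and items may have no rating at all. Choosing $\eta=\varepsilon^{1/(1+\gamma)}$ also gives
$$\mathbb E\,\frac1{mn}\sum_{i,j}\|\widehat Q_{ij}-\widetilde G_{ij}\|_1\le C\varepsilon^{1/(1+\gamma)}+2\,k!\,e^{-cN}.$$

Part (b) allows hidden biases, oversized bottlenecks and item-specific layers. Even there, the number of ratings does not depend on the accuracy.

### D. Lower bounds

**Theorem 4.** *Let $h,b,\mu,\nu$ be as in the convolutional case. Fix any entry $(i,j)$ and any estimator of its rating distribution. The following lower bounds on the $L^1$ error each hold with probability at least $1/3$.*

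*(a) If $N\le M$, the error is at least $c\sqrt{(m+n)/M}$, even when every click is also rated.*

*(b) Suppose instead that $a_{ij}=\Pi_j(h(W_jx_i)+b)$, with independent uniform permutations $\Pi_j$. If $N\le cn$, the error is at least $c$.*

*(c) Suppose instead that the clicks come from a separate unit that does not involve $b$, while ratings follow $\operatorname{sm}(h(W_jx_i)+b)$. If $N\ge1$, the error is at least $c/\sqrt N$ for some bias within $1/\sqrt N$ of $b$.*

By (a), the rate in Theorem 3 is optimal up to the logarithm. The model in (b) is realizable with an item-specific last layer, so Theorem 3(b) has the right order when $m\asymp n$.

**Conclusion.** The joint softmax of Conv4Rec makes the rating probabilities recoverable from clicks, and its shared convolutions reduce the role of ratings to choosing one of $k!$ permutations. Our constants come from compactness and Ramsey's theorem and may be very large, and we do not control their dependence on the architecture. As in [1], the estimator is a global minimizer. The optimal rate is proved outside an arbitrarily small fraction of entries, while for the mean error we obtain only some polynomial rate.

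## Appendix A. Notations and General Considerations

Write $\omega=(x_1,\dots,x_m,w_1,\dots,w_n)\in\mathbb R^q$, and let $e=(i,j)$ denote an entry. The sets $\mathcal A_{m,n}$ and $\mathcal A^\uparrow_{m,n}$ are compact and semialgebraic, of dimension at most $D_{m,n}$. Both families are closed under taking sub-arrays.

All scores are bounded. Hence $P_{ij}\asymp\rho$, and a rated interaction falls on $(i,j)$ with probability $p_{ij}\asymp1/(mn)$. For bounded $u,v$ we have
$$|\Lambda(u)-\Lambda(v)|\le\|u-v\|,$$
$$c\,|(u_1-u_2)-(v_1-v_2)|\le\|\operatorname{sm}(u)-\operatorname{sm}(v)\|_1\le2\|u-v\|. \tag{1}$$
Since $\mathsf a'$ is Lipschitz, for $\xi\le1$ the set $\mathcal A_{m,n}$ has a $\xi$-net in the maximum norm with
$$\log|\mathrm{net}|\le C(m+n)\log(e/\xi). \tag{2}$$

**Lemma A.1.**

*(i) Suppose the entries of a set $E$ are live for all $\omega$ in a ball. For each $e\in E$, let $\delta_e$ be a difference of two distinct coordinates of $a_e(\omega)$. Then the $\delta_e$ are linearly independent modulo constants on that ball.*

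*(ii) For $\kappa\ne\kappa'$ and $u\in\mathbb R$, the live pairs with $\mathsf a_\kappa-\mathsf a_{\kappa'}=u$ form a null set.*

*Proof.* The operator $\partial_{x_i}\partial_{w_j}$ annihilates every $\delta_e$ except $\delta_{ij}$, which gives (i). The set in (ii) is semialgebraic. If it had positive measure it would contain a ball, on which the mixed derivatives would vanish. ∎

## Appendix B. Identifiability

The next lemma says that $D$ free parameters can support only $O(D)$ unrelated identities between exponentials. Let $U\subset\mathbb R^q$ be an open ball with coordinates $\omega$. All fields below lie in the fraction field of the real-analytic functions on $U$.

**Lemma B.1.** *Let $\mathbb F\supset\mathbb R(\omega)$ have transcendence degree at most $q+D$ over $\mathbb R$. For each $e$ in a finite set $E$, suppose that*
$$\sum_l c_{el}\exp(f_{el})\equiv0\quad\text{on }U, \tag{3}$$
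*where the sum has at most $2k$ terms, $c_{el},f_{el}\in\mathbb F$ are analytic, and no nonempty proper subsum vanishes identically. Suppose that one can choose a difference $\delta_e=f_{el}-f_{el'}$ from each identity so that the $\delta_e$ are $\mathbb Q$-linearly independent modulo constants. Then $|E|\le(2k-1)D$.*

*Proof.* Consider the $\mathbb Q$-vector space of analytic functions in $\mathbb F$, modulo constants. For a finite-dimensional subspace $T$, let $\mathbb F_T$ be generated over $\mathbb F$ by the $\exp f$ with $f$ representing an element of $T$. Define
$$\operatorname{def}(T)=\dim T-\operatorname{trdeg}_{\mathbb F}\mathbb F_T .$$
Let $V_e$ be the span of the differences of the exponents in (3). Then $\dim V_e\le2k-1$.

**Claim 1:** $\operatorname{def}(T)\le D$.

Take a basis of $T$, of size $p$. Add $p'$ coordinate functions to obtain a basis of $T+\operatorname{span}_{\mathbb Q}(\omega)$. The Jacobian of these functions has rank $q$. By Lemma F.1, they and their exponentials generate a field of transcendence degree at least $p+p'+q$ over $\mathbb R$. That field lies in an extension of $\mathbb F_T$ by $p'$ elements. Hence
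$$p+p'+q\le(q+D)+\operatorname{trdeg}_{\mathbb F}\mathbb F_T+p',$$
which proves the claim.

**Claim 2:** If $V_e\not\subset T$, then $\operatorname{def}(T+V_e)\ge\operatorname{def}(T)+1$.

Let $u=\dim((T+V_e)/T)\ge1$. The differences $f_{el}-f_{e1}$ generate a lattice of rank $u$ in this quotient. Choose functions $\phi_1,\dots,\phi_u$ representing a basis of the lattice. Dividing (3) by $\exp f_{e1}$ gives
$$R(e^{\phi_1},\dots,e^{\phi_u})=0,$$
where $R$ is a Laurent polynomial over $\mathbb F_T$.

Because $u\ge1$, the terms of (3) contribute to at least two different monomials. The coefficient of each such monomial is therefore a nonzero multiple of a nonempty proper subsum of (3). So $R\neq0$, and the $e^{\phi_l}$ are algebraically dependent over $\mathbb F_T$. Since $\mathbb F_{T+V_e}$ is algebraic over $\mathbb F_T(e^{\phi_1},\dots,e^{\phi_u})$, the transcendence degree grows by at most $u-1$. This proves the claim.

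Now start from $T=0$, and keep adding a space $V_e\not\subset T$ while one exists. By the two claims, this stops within $D$ steps. The final $T$ has dimension at most $(2k-1)D$ and contains every $\delta_e$. ∎

We apply the lemma both to exact solutions and to infinitesimal ones.

**Proposition B.2.** *Let $\mathcal S\subset(\mathbb R^k)^{m\times n}$ be semialgebraic of dimension at most $D$. For almost every $\omega$, and every set $E$ of more than $(2k-1)D$ live entries:*

*(i) No $a'\in\mathcal S$ has $\Lambda(a'_e)=\Lambda(a_e)$ and $d(a'_e,a_e)>0$ for all $e\in E$.*

*(ii) No sequence $a^{(l)}\in\mathcal S$ satisfies, for all $e\in E$,*
$$0<\|a^{(l)}_e-a_e\|\to0\qquad\text{and}\qquad\frac{\Lambda(a^{(l)}_e)-\Lambda(a_e)}{\|a^{(l)}_e-a_e\|}\to0 .$$

*Proof.* There are finitely many sets $E$, so fix one. We consider only those $\omega$ for which its entries are live.

(i) Suppose the assertion fails on a set of positive measure. By Lemma F.3, there is a ball $U$ on which a counterexample $a'(\omega)$ can be chosen analytically. Let $\mathbb F$ be generated over $\mathbb R$ by the coordinates of $\omega$, $a_e$ and $a'_e$, for $e\in E$. These take values in a projection of $\operatorname{graph}(a)\times\mathcal S$. By Lemma F.2, $\operatorname{trdeg}_{\mathbb R}\mathbb F\le q+D$.

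For each $e\in E$ we have
$$\sum_\kappa e^{a_{e\kappa}}-\sum_\kappa e^{a'_{e\kappa}}\equiv0 .$$
Partition its $2k$ terms into minimal identically vanishing subsums. By positivity, each part contains a true term and a fitted term. If no part contained two true terms, there would be $k$ parts of two terms each. Then $a'_e$ would be a permutation of $a_e$, which is excluded.

So for each $e$, some part contains two true terms. By Lemma A.1(i), these parts satisfy the hypotheses of Lemma B.1. This contradicts $|E|>(2k-1)D$.

(ii) Let $\mathcal Z$ be the closure of the set of points
$$\Big(\omega,\ (a_e(\omega))_{e\in E},\ \Big(\frac{a'_e-a_e(\omega)}{\|a'_e-a_e(\omega)\|}\Big)_{e\in E}\Big),$$
as $\omega$ and $a'\in\mathcal S$ vary with all denominators nonzero. By Lemma F.2, $\mathcal Z$ is semialgebraic of dimension at most $q+D$.

Suppose a sequence as in (ii) exists at $\omega$. Pass to a subsequence along which the directions converge, and use $\nabla\Lambda=\operatorname{sm}$. This gives unit vectors $v_e$ with
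$$\big(\omega,(a_e(\omega))_{e\in E},(v_e)_{e\in E}\big)\in\mathcal Z,\qquad\sum_\kappa v_{e\kappa}e^{a_{e\kappa}(\omega)}=0\quad(e\in E). \tag{4}$$

If (4) is solvable on a set of positive measure, Lemma F.3 gives an analytic solution $v(\omega)$ on a ball. The coordinates of $\omega$, the $a_e$ and the $v_e$ generate a field of transcendence degree at most $q+D$. In each identity of (4), discard the terms whose coefficient is identically zero. Some terms remain, since $\|v_e\|=1$. A minimal vanishing subsum of them has at least two terms. Lemmas A.1(i) and B.1 again give a contradiction. ∎

**Proof of Theorem 1.** Apply part (i) with $\mathcal S=\mathcal A_{m,n}$. ∎

## Appendix C. Stability

The first lemma is where weight sharing enters. A network without biases is linear on the set of inputs with a given activation pattern.

**Lemma C.1.** *In the convolutional case, the following holds for almost every $\omega$ and every aligned model. Suppose that on a live $(r+1)\times(r+1)$ block, the true and fitted activation patterns are both constant, and $a'_{ij}=\Pi a_{ij}$ for a fixed $\Pi$. Then $\Pi$ is the identity.*

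*Proof.* On the block, $a_{ij}=AW_jx_i+b$ and $a'_{ij}=A'W'_jx'_i+b'$. Almost everywhere the true pattern is locally constant, so liveness gives a nonzero row $\alpha^\top$ of $A$. There are finitely many possible $A$. Hence, for almost every $\omega$, the $r+1$ points $x_i$ are affinely independent in $\mathbb R^r$, and so are the $r+1$ points $W_j^\top\alpha$.

Choose $\lambda\in\mathbb R^{r+1}\setminus\{0\}$ with $\sum_i\lambda_ix'_i=0$, and put $y=\sum_i\lambda_ix_i$. Taking this combination of the equations $a'_{ij}=\Pi a_{ij}$ gives
$$\Big(\sum_i\lambda_i\Big)(b'-\Pi b)=\Pi AW_jy\qquad\text{for every }j\text{ in the block}.$$
So $\alpha^\top W_jy$ does not depend on $j$, which forces $y=0$. Affine independence of the $x_i$ then gives $\sum_i\lambda_i\ne0$, and therefore $b'=\Pi b$. Since the model is aligned and $b$ has distinct coordinates, $\Pi$ is the identity. ∎

We treat both parts of Theorem 2 together. Let $(\mathcal S,\operatorname{dist})$ be $(\mathcal A,d)$ in part (a), and $\mathcal A^\uparrow$ with the norm distance in part (b). Call an entry **$\tau$-bad** for $a'$ if it is live and
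$$|\Lambda(a'_e)-\Lambda(a_e)|<\tau\operatorname{dist}(a'_e,a_e).$$
For an integer $s$, let $\mathcal N_\tau\subset\mathcal X^s\times\mathcal W^s$ be the set of $\omega$ for which some $a'\in\mathcal S_{s,s}$ makes all $s^2$ entries $\tau$-bad.

**Proposition C.2.** *There are constants $s$ and $\gamma_0>0$ such that $\operatorname{vol}(\mathcal N_\tau)\le C\tau^{\gamma_0}$ for all $\tau\in(0,1]$.*

*Proof.* Since $D_{t,t}=O(t)$, we can fix $t$ with $t^2>(2k-1)D_{t,t}$. In part (b), we also take $t\ge r+1$. The colouring below uses a number of colours that does not depend on $s$. By the bipartite Ramsey theorem, choose $s$ so that every such colouring of an $s\times s$ array has a monochromatic $t\times t$ block.

Discard the null sets given by Proposition B.2 for every $t\times t$ block and every class $\Pi\mathcal S_{t,t}$. In part (b), also discard the null set of Lemma C.1. Suppose a remaining $\omega$ lies in $\mathcal N_\tau$ for all $\tau>0$.

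Choose $a^{(l)}\in\mathcal S_{s,s}$ making all entries $(1/l)$-bad. By compactness, we may assume $a^{(l)}\to a'\in\mathcal S_{s,s}$. Distances are bounded, so $\Lambda(a'_e)=\Lambda(a_e)$ at every entry.

Colour $e$ "mismatch" if $d(a'_e,a_e)>0$. Otherwise, colour it by a permutation $\Pi$ with $a'_e=\Pi a_e$. In part (b), also record the two activation patterns in the colour. Take a monochromatic $t\times t$ block.

By Proposition B.2(i), its colour is some permutation $\Pi$. In part (b), Lemma C.1 shows that $\Pi$ is the identity. In both parts, therefore, on this block we have $\Pi^{-1}a^{(l)}_e\to a_e$ and
$$|\Lambda(\Pi^{-1}a^{(l)}_e)-\Lambda(a_e)|<\tfrac1l\operatorname{dist}(a^{(l)}_e,a_e)\le\tfrac1l\|\Pi^{-1}a^{(l)}_e-a_e\|.$$
This contradicts Proposition B.2(ii).

Thus $\bigcap_\tau\mathcal N_\tau$ is null, and $\operatorname{vol}(\mathcal N_\tau)\to0$ as $\tau\downarrow0$. Since scores are bounded, the family $\mathcal N_\tau$ is definable in $\mathbb R_{\mathrm{an}}$. Lemma F.4 finishes the proof. ∎

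**Proof of Theorem 2.** Fix $a'\in\mathcal S_{m,n}$, and let $\beta$ be the fraction of entries that are $\tau$-bad. Draw $i_1,\dots,i_s\in[m]$ and $j_1,\dots,j_s\in[n]$ independently and uniformly. Two applications of Jensen's inequality give
$$\Pr\big[\text{all }(i_u,j_v)\text{ are bad}\big]\ge\Pr\big[\text{all }(i_u,j_1)\text{ are bad}\big]^s\ge\beta^{s^2}.$$

Let $Z$ be the fraction of all index tuples that have no repeated row or column and whose true parameters lie in $\mathcal N_\tau$. A repetition has probability at most $s^2/\min(m,n)$. Hence
$$\beta^{s^2}\le Z+\frac{s^2}{\min(m,n)}.$$

The variable $Z$ does not depend on $a'$. The densities are bounded, so Proposition C.2 gives $\mathbb EZ\le C\tau^{\gamma_0}$. Take $\tau=c\,\eta^{(s^2+1)/\gamma_0}$. By Markov's inequality, $Z\le\eta^{s^2}/2$ with probability at least $1-\eta$. If also $\min(m,n)\ge2s^2\eta^{-s^2}$, then $\beta\le\eta$ for all $a'$ simultaneously. Every live entry that is not $\tau$-bad satisfies the required inequality with constant $1/\tau$. ∎

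## Appendix D. Statistical Guarantees

**Lemma D.1.** *Conditionally on $\omega$, with probability at least $1-2e^{-(m+n)}$,*
$$\frac1{mn}\sum_e\big(\Lambda(\widehat a_e)-\Lambda(a_e)\big)^2\le C\varepsilon^2 .$$

*Proof.* For a fixed $a'$, put $\Delta_e=\Lambda(a'_e)-\Lambda(a_e)$. On a bounded interval, the function $u\mapsto\log(1+\rho e^u)$ has first and second derivatives of order $\rho$. Thus
$$\mathcal L(a')-\mathcal L(a)\ge2c_1\rho\sum_e\Delta_e^2-\sum_e(Y_e-P_e)\Delta_e .$$
For a sufficiently small constant $t>0$,
$$\mathbb E\exp\Big(t\sum_e(Y_e-P_e)\Delta_e\Big)\le\exp\Big(t^2\sum_eP_e\Delta_e^2\Big)\le\exp\Big(tc_1\rho\sum_e\Delta_e^2\Big).$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$\mathcal L(a')-\mathcal L(a)\ge c_1\rho\sum_e\Delta_e^2-u/t. \tag{5}$$

Apply (5) to every point of the net (2), with $\xi=(m+n)/M$ and $u=\log|\mathrm{net}|+m+n\le CM\varepsilon^2$. By a Chernoff bound, we also have $\sum_eY_e\le CM$ except with probability $e^{-M}$. On that event, replacing $\widehat a$ by its nearest net point changes each side of (5) by at most $C\xi M\le CM\varepsilon^2$. Since $\mathcal L(\widehat a)\le\mathcal L(a)$ and $M=\rho mn$, the lemma follows. ∎

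In the convolutional case, we take $\widehat a$ to be aligned. This changes neither its click probabilities nor the candidates for global naming.

**Corollary D.2.** *There are constants $C_1,\gamma_1\ge1$ such that, with probability at least $1-\eta$, all but $\eta mn$ live entries satisfy $\operatorname{dist}(\widehat a_e,a_e)\le C_1\eta^{-\gamma_1}\varepsilon$.*

*Proof.* Note that $\varepsilon^2\ge1/\min(m,n)$. If $\min(m,n)<C\eta^{-\gamma}$, the bound is therefore trivial for large enough $C_1,\gamma_1$.

Otherwise, enlarging $C$ and $\gamma$ if needed, Lemma D.1 fails with probability at most $\eta/2$. When it holds, at most $\eta mn/2$ entries have $|\Lambda(\widehat a_e)-\Lambda(a_e)|>C\varepsilon/\sqrt\eta$. Now apply Theorem 2 with $\eta/2$. ∎

**Proof of Theorem 3.** It suffices to prove the assertions with $\eta$ replaced by a constant multiple of itself.

(a) We may assume that $\eta$ and $\eta^{-\gamma_1}\varepsilon$ are below a small constant, since the other cases follow by enlarging $C$. In particular, $1/\min(m,n)\le\eta$.

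Fix a permutation $\Pi$ other than the identity. Condition on $\omega$ and the clicks. The variables $(\widehat a_{i_oj_o}-\Pi\widehat a_{i_oj_o})_{\kappa_o}$ are then i.i.d. and bounded. Because $\Lambda(\Pi u)=\Lambda(u)$, their mean is at least
$$\sum_ep_e\operatorname{KL}\big(\widetilde G_e\,\|\,\Pi\widetilde G_e\big)-2\sum_ep_e\|\widehat a_e-a_e\|. \tag{6}$$

By Lemma A.1(ii), the coordinates of $a_e$ are almost surely distinct. So the divergence in (6) is a bounded function of $(x_i,w_j)$ with positive expectation. Its uniform average over entries has variance at most $C/\min(m,n)$, since entries sharing no row or column are independent. By Chebyshev's inequality and $p_e\asymp1/(mn)$, the first sum in (6) is at least a constant $c_2>0$ for all such $\Pi$, except with probability $C\eta$.

On the event of Corollary D.2, the subtracted term is at most $C(\eta+\eta^{-\gamma_1}\varepsilon)\le c_2/2$. By Hoeffding's inequality, the identity beats every other permutation except with probability $k!\,e^{-cN}$. Corollary D.2 and (1) now give the result.

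(b) By Lemmas A.1(ii) and F.4, the probability that an entry is live and has two rating probabilities within $\tau$ of each other is at most $C\tau^{\gamma_2}$, for some $\gamma_2>0$. Take $\tau=c\,\eta^{2/\gamma_2}$. With probability at least $1-\eta$, there are at most $\eta mn$ such entries.

Let $\xi=c\,\eta\tau^2$ and $N\ge C\xi^{-3}(m+n)$. By Hoeffding's inequality on the net (2), with probability at least $1-\eta$, the average rating log-likelihood is within $C\xi$ of its mean, uniformly over $\mathcal A_{m,n}$. Hence
$$\sum_ep_e\operatorname{KL}\big(\widetilde G_e\,\|\,\operatorname{sm}(\bar a_e)\big)\le C\xi .$$
By Pinsker's and Markov's inequalities, at most $\eta mn$ entries have $\|\operatorname{sm}(\bar a_e)-\widetilde G_e\|_1\ge\tau$.

On every live entry outside these two exceptional sets, $\bar a_e$ and $a_e$ have the same order. Sorting $\widehat a_e$ into that order attains the minimum in $d(\widehat a_e,a_e)$. Corollary D.2 and (1) finish the proof. ∎

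## Appendix E. Lower Bounds

We use one elementary inequality. If $p'\propto p\,e^{\Delta}$ and $|\Delta|\le1$, then
$$\operatorname{KL}(p\|p')=\log\mathbb E_pe^\Delta-\mathbb E_p\Delta\le\mathbb E_p\Delta^2. \tag{7}$$

**Proof of Theorem 4.** (a) Suppose $m\ge n$. Otherwise, rescale $W_j$ in place of $x_i$ and exchange $m$ and $n$. Put $t=c_0\sqrt{m/M}\le c_0$. Given all other parameters, let $\mathbb P_x$ be the law of the data when $x_i=x$.

Replacing $x$ by $(1+t)x$ adds $t\,h(W_{j'}x)$ to each score vector $a_{ij'}$ in row $i$. By (7),
$$\operatorname{KL}(\mathbb P_x\|\mathbb P_{(1+t)x})\le Ct^2(\rho n+N/m)\le Cc_0^2 .$$
For small $c_0$, these two laws are within $0.1$ in total variation. So are the laws of $x_i$ and $(1+t)x_i$, because dilation of a density is continuous in $L^1$.

By Lemma A.1(ii), $|h_1(W_jx_i)-h_2(W_jx_i)|\ge c$ with probability at least $0.9$. On that event, (1) shows that the two targets are more than $2\zeta$ apart, for some $\zeta=c't$.

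Let $\varphi(x)$ be the $\mathbb P_x$-probability that the error is at most $\zeta$. On the event above, $\varphi(x_i)+\varphi((1+t)x_i)\le1.1$. Therefore
$$2\,\mathbb E\varphi(x_i)\le\mathbb E\big[\varphi(x_i)+\varphi((1+t)x_i)\big]+0.1\le1.3,$$
and so $\mathbb E\varphi(x_i)<2/3$.

(b) Neither the clicks nor the locations of the ratings depend on the permutations. If $N\le cn$, item $j$ receives no rating with probability at least $0.9$. In that case $\Pi_j$ remains uniform, even given the data and all the $x_i$ and $W_j$.

By Lemma A.1(ii), with probability at least $0.9$ the $k!$ possible targets are pairwise more than $2c$ apart. The error therefore exceeds $c$ with probability at least $0.8(1-1/k!)\ge0.4$.

(c) Compare $b$ with $b+(c_0/\sqrt N,0,\dots,0)$. Only the values of the $N$ ratings are affected. By (7), the two data laws have divergence at most $c_0^2$, and by (1), the targets are more than $2c/\sqrt N$ apart. For small $c_0$, the two success probabilities sum to at most $1.1$, so one of them is below $2/3$. ∎

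## Appendix F. Classic Lemmas

**Lemma F.1** (Ax [9, Theorem 3]). *Let $f_1,\dots,f_p$ be real-analytic on a ball and $\mathbb Q$-linearly independent modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})\ge p+\operatorname{rank}(\partial f/\partial\omega),$$
*where the rank is the generic rank of the Jacobian.*

**Lemma F.2** ([15, Section 2.8]). *Taking closures and images under semialgebraic maps does not increase the dimension of a semialgebraic set. On a semialgebraic set of dimension at most $p$, any $p+1$ coordinates satisfy a nonzero polynomial identity.*

A set is *definable in $\mathbb R_{\mathrm{an}}$* if it is described by a first-order formula built from inequalities, polynomials and analytic functions restricted to compact boxes. Allowing the unrestricted exponential gives $\mathbb R_{\mathrm{an},\exp}$. The next lemma combines definable choice with analytic cell decomposition.

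**Lemma F.3** ([10]). *Let $B\subset\mathbb R^q\times\mathbb R^p$ be definable in $\mathbb R_{\mathrm{an},\exp}$. If its projection to $\mathbb R^q$ has positive measure, then $B$ contains the graph of an analytic map on an open ball of $\mathbb R^q$.*

**Lemma F.4.** *Let $(B_\tau)_{0<\tau\le1}$ be a family of subsets of a fixed box in $\mathbb R^q$, definable in $\mathbb R_{\mathrm{an}}$. If $\operatorname{vol}(B_\tau)\to0$ as $\tau\downarrow0$, then $\operatorname{vol}(B_\tau)\le C\tau^\gamma$ for some $C,\gamma>0$.*

*Proof.* Let $R(\tau)$ be the supremum of the half-sides of the axis-parallel cubes in $B_\tau$, or $0$ if there are none. This function is definable and tends to zero. Since $\mathbb R_{\mathrm{an}}$ is polynomially bounded [11], $R(\tau)\le C\tau^\gamma$.

Fix $R>R(\tau)$. For each coordinate direction in turn, remove the points whose centred segment of length $2R$ in that direction leaves the current set. Nothing survives all $q$ steps, since a survivor would be the centre of a cube of half-side $R$ in $B_\tau$. By uniform finiteness in o-minimal structures [10], every line meets the current set in a bounded number of intervals. Each step therefore removes volume at most $CR$. Let $R\downarrow R(\tau)$. ∎
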